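# Lagrangian Inference for Ranking Problems via a Single Cut Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fang and Lu proved that their Lagrangian debiased estimator of the scores in the Bradley-Terry-Luce (BTL) model is asymptotically normal. We give a short, self-contained proof of this theorem. One deterministic inequality, obtained by sorting a vector and comparing its $k$-th and $2k$-th largest entries, controls the initial estimator, the debiasing remainder and the weights in the central limit theorem. The only outside results used are the scalar Chernoff, Hoeffding and Berry-Esseen inequalities. The proof also gives a stronger statement. With $n$ items, edge probability $p\ge C_0\log n/n$ and $L$ comparisons per edge, the original requirement $L\gg n^2\log^2 n$ becomes $npL\gg\log^8 n$, which allows $L=1$. The same inequality justifies the multiplier bootstrap when $L\gg\log^9 n$.

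## 1. Introduction

Rankings in sports, recommendation and the evaluation of language models are often built from noisy pairwise comparisons. The BTL model (Bradley and Terry 1952, Luce 1959) explains such data by a vector $\theta^*\in\mathbb R^n$ of latent scores. In the usual design, each pair of items is selected with probability $p$, and each selected pair is compared $L$ times.

Liu, Fang and Lu (2023) quantify the uncertainty of a ranking by applying one constrained Newton step to the regularized maximum likelihood estimator (MLE). The result is the Lagrangian debiased estimator $\hat\theta^d$. Their main theorem (Section 3.1.2 of the arXiv version) assumes that $p\ge C_0\log n/n$ for a large constant $C_0$ and that
$$
\frac{n\log n}{\sqrt L}+\frac{\log n}{\sqrt{pL}}=o(1). \tag{1.1}
$$
It concludes that, for $i\ne j$,
$$
\sqrt L\,\frac{\hat\theta^d_j-\theta^*_j}{\sqrt{[\Theta^*_{11}]_{jj}}}\xrightarrow{d}N(0,1),
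\qquad
\sqrt L\,\frac{\hat\theta^d_i-\hat\theta^d_j-(\theta^*_i-\theta^*_j)}{\sqrt{(e_i-e_j)^\top\Theta^*_{11}(e_i-e_j)}}\xrightarrow{d}N(0,1), \tag{1.2}
$$
where $\Theta^*_{11}$ is the inverse of the Hessian at $\theta^*$ on the space of centered vectors.

The original proof imports the entrywise rate of the regularized MLE from the leave-one-out analysis of Chen et al. (2019). It then uses matrix concentration, the spectrum of a bordered Hessian, and a perturbation bound for the inverse of that matrix. We show that one elementary inequality replaces all four ingredients.

### 1.1 Motivating Applications

Two problems from Liu et al. (2023) show how the theorem is used.

**Example 1.1 (Pairwise ranking inference).** To decide whether item $i$ is better than item $j$, one compares the standardized difference $\hat\theta^d_i-\hat\theta^d_j$ with a normal quantile. The test is justified by (1.2).

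**Example 1.2 (Top-$K$ inference).** To list items that belong to the top $K$, one has to control all score differences at once. This requires a linear expansion of $\hat\theta^d$ that is uniform over the coordinates, together with a bootstrap quantile.

### 1.2 Major Contributions

- We prove (1.2) from a single deterministic lemma (Lemma 3.2). The lemma allows nonlinear flows, so it applies directly to the penalized score equation, without any preliminary localization of the estimator. Its linear case handles the rest. Section 3 and Appendix A contain the whole proof.

- We weaken (1.1) to $npL\gg\log^8 n$ and obtain a rate of convergence (Theorem 3.4). The unpenalized MLE is covered as well.

- As a supplement, we use the same lemma to recover the bootstrap theorem and the familywise error control of Liu et al. (2023). The number of comparisons per edge need only be polylogarithmic in $n$ (Section 4).

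### 1.3 Literature Review

**Asymptotic Normality.** Simons and Yao (1999) and Han et al. (2020) treat the MLE on fairly dense graphs by approximating the inverse Hessian entrywise. Gao, Shen and Zhang (2023) reach $np\gg\log^{3/2}n$ by a leave-two-out analysis. Han, Tang and Xu (2024) build on a separate consistency theorem, and for Erdős-Rényi graphs their condition is $np\gg\log^8n$, with the same exponent as ours. Han and Xu (2023) combine chaining with a truncated Neumann series. Spokoiny (2025) derives expansions for a penalized MLE from a general theory of perturbed optimization.

The closest work is Han, Luo and Xu (2026), which treats the MLE on general graphs. It uses a surrogate likelihood, a localization argument, and a bound on a random remainder through level sets of electrical potentials. In the present design its condition reads $npL\gg\log^4n$. Thus Gao et al. (2023) and Han et al. (2026) lose fewer logarithms than we do, for a different estimator. We accept this loss in exchange for a proof with no auxiliary estimator, surrogate loss or spectral gap estimate.

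**Level-Set Arguments.** The idea of bounding an error vector through the growth of its level sets is not ours. It is the graph chaining of Han, Xu and Chen (2023), and Yang and Ma (2026) develop it for arbitrary graphs. Both obtain for the MLE the consistency rate that appears in our Step 1. Logarithmic bounds on inverse Laplacians, such as our Corollary 3.3, are also known; see Kelner and Maymounkov (2009), Florescu et al. (2024) and Lemma 2 of Han et al. (2026). Our contribution is to state these two facts as one inequality with a proof of a few lines, and to show that this inequality suffices for (1.2).

**Paper Organization.** Section 2 defines the model and the estimator. Section 3 states the cut inequality and proves the main theorem. Section 4 treats multiple testing, and Section 5 concludes. The appendices contain the remaining proofs.

**Notations.** We write $e_j$ for the $j$-th basis vector, $\mathbf 1$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. The logistic function is $\psi(t)=1/(1+e^{-t})$. It satisfies $\psi(-t)=1-\psi(t)$, $\psi'=\psi(1-\psi)\le1/4$ and $|\psi''|\le1$. Limits are taken as $n\to\infty$, and $p$ and $L$ may depend on $n$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the constants $\kappa$ and $c_\lambda$ defined below.

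## 2. Preliminaries and Problem Setup

The model and the estimator in this section are those of Liu et al. (2023).

### 2.1 Bradley-Terry-Luce Model

The score vector $\theta^*$ lies in $\mathcal C=\{\theta:\mathbf 1^\top\theta=0\}$ and satisfies $\max_{i,j}|\theta^*_i-\theta^*_j|\le\log\kappa$ for a constant $\kappa$. In particular, $\|\theta^*\|_\infty\le\log\kappa$.

Let $A$ be the adjacency matrix of an Erdős-Rényi graph $\mathcal G(n,p)$. Given the graph, we observe $L$ comparisons on every edge, all independent. We set $y^{(\ell)}_{j,i}=1-y^{(\ell)}_{i,j}$ equal to $1$ if $i$ beats $j$ in their $\ell$-th comparison, which has probability $\psi(\theta^*_i-\theta^*_j)$, and equal to $0$ otherwise. With $y_{j,i}=L^{-1}\sum_\ell y^{(\ell)}_{j,i}$, the negative log-likelihood is
$$
\mathcal L(\theta)=\sum_{i>j}A_{ij}\big\{-y_{j,i}(\theta_i-\theta_j)+\log(1+e^{\theta_i-\theta_j})\big\}.
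$$
Its gradient and its Hessian $H(\theta)$ are given by
$$
[\nabla\mathcal L(\theta)]_i=\sum_jA_{ij}\{\psi(\theta_i-\theta_j)-y_{j,i}\},\qquad
[H(\theta)x]_i=\sum_jA_{ij}\psi'(\theta_i-\theta_j)(x_i-x_j). \tag{2.1}
$$
The summands are antisymmetric in $(i,j)$, so both vectors lie in $\mathcal C$.

### 2.2 Lagrangian Debiased Estimator

The initial estimator is
$$
\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \mathcal L(\theta)+\lambda_0\|\theta\|_2^2,
\qquad 0<\lambda_0\le c_\lambda\sqrt{np\log n/L},
$$
where $c_\lambda$ is any constant. Liu et al. (2023) take $\lambda_0$ equal to the upper bound. The optimality condition $\nabla\mathcal L(\hat\theta)+2\lambda_0\hat\theta=0$ shows that $\hat\theta\in\mathcal C$.

Write $\hat H=H(\hat\theta)$ and $H^*=H(\theta^*)$. The debiased estimator and a multiplier $\lambda$ solve
$$
\nabla\mathcal L(\hat\theta)+\hat H(\hat\theta^d-\hat\theta)+\lambda\mathbf 1=0,\qquad \mathbf 1^\top\hat\theta^d=0. \tag{2.2}
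$$
Summing the coordinates of the first equation gives $\lambda=0$.

On a connected graph, $H=H(\theta)$ is invertible on $\mathcal C$. Its pseudoinverse $H^+$ satisfies
$$
\begin{pmatrix}H&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}\begin{pmatrix}H^+&\mathbf 1/n\\ \mathbf 1^\top/n&0\end{pmatrix}=I .
$$
Hence (2.2) has a unique solution, and the matrices $\Theta^*_{11}$ and $\hat\Theta_{11}$ of Liu et al. (2023) are $(H^*)^+$ and $\hat H^+$. On a disconnected graph, all statistics may be defined arbitrarily.

## 3. Inference

We first state the cut inequality and then deduce the main theorem. Throughout, $n\ge12$.

### 3.1 A Cut Inequality

We need two edge counts in the comparison graph.

**Lemma 3.1.** *If $p\ge200\log n/n$, then the following hold with probability $1-O(n^{-5})$.*

*(G1) Every degree is at most $2np$.*

*(G2) For every $1\le k\le n/3$, any two disjoint sets of $k$ and $n-2k+1$ items are joined by at least $knp/6$ edges.*

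*Proof.* This is a Chernoff bound and a union bound; see Appendix A.1. ∎

Let $a=\psi'(1+\log\kappa)$, so that $\psi'(t)\ge a$ for $|t|\le1+\log\kappa$. We call an antisymmetric $n\times n$ matrix $F$ a *downhill flow* for $x\in\mathbb R^n$ if
$$
F_{ij}\ge aA_{ij}\min\{x_i-x_j,\,1\}\qquad\text{whenever }x_i\ge x_j .
$$
The entry $[F\mathbf 1]_i$ is the net flow out of item $i$. A large gap between the $k$-th and $2k$-th largest entries of $x$ forces a large flow out of the top $k$ items. This observation gives the key lemma.

**Lemma 3.2 (Cut inequality).** *Assume (G2). Let $F$ be a downhill flow for $x\in\mathcal C$, and put $\beta=6\|F\mathbf 1\|_\infty/(a\,np)$. If $\beta<1$, then $\|x\|_\infty\le3\beta\log n$.*

*Proof.* See Appendix A.2. ∎

**Corollary 3.3.** *Assume (G2) and $\|\theta-\theta^*\|_\infty\le1/2$. Then*
$$
\|x\|_\infty\le\frac{18\log n}{a\,np}\,\|H(\theta)x\|_\infty\qquad\text{for all }x\in\mathcal C .
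$$
*In particular, $H^*$ is injective on $\mathcal C$, so the graph is connected.*

*Proof.* The matrix $F_{ij}=A_{ij}\psi'(\theta_i-\theta_j)(x_i-x_j)$ is a downhill flow for $x$, and $F\mathbf 1=H(\theta)x$. The claim is homogeneous in $x$, so we may rescale $x$ to make $\beta<1$. ∎

### 3.2 Lagrangian Debiasing for the BTL Model

**Theorem 3.4.** *Suppose that $p\ge200\log n/n$ and $\log^4n/\sqrt{npL}=o(1)$. Then, with probability $1-O(n^{-5})$,*
$$
\big\|\hat\theta^d-\theta^*+\Theta^*_{11}\nabla\mathcal L(\theta^*)\big\|_\infty\lesssim\frac{\log^4n}{npL}. \tag{3.1}
$$
*Moreover, uniformly over $u=e_j$ and $u=e_i-e_j$ with $i\ne j$,*
$$
\sup_{t\in\mathbb R}\bigg|\mathbb P\bigg(\frac{\sqrt L\,u^\top(\hat\theta^d-\theta^*)}{\sqrt{u^\top\Theta^*_{11}u}}\le t\bigg)-\Phi(t)\bigg|\lesssim\frac{\log^4n}{\sqrt{npL}}+n^{-5}. \tag{3.2}
$$

Since $\log^4n/\sqrt{npL}\lesssim n\log n/\sqrt L$, condition (1.1) implies our scaling condition. Theorem 3.4 therefore contains both limits in (1.2).

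*Proof.* We condition on a graph satisfying (G1) and (G2), which by Lemma 3.1 costs probability $O(n^{-5})$. Put
$$
g=\nabla\mathcal L(\theta^*),\qquad z=-\Theta^*_{11}g,\qquad\delta=\hat\theta-\theta^*,\qquad\eta=\frac{\log^{3/2}n}{\sqrt{npL}}=o(1).
$$
Each $Lg_i$ is a sum of at most $2npL$ independent centered variables, each with a range of length one. Hoeffding's inequality gives $\mathbb P(|g_i|>t)\le2e^{-t^2L/(np)}$. Hence, with probability at least $1-2n^{-8}$,
$$
\|g\|_\infty\le3\sqrt{np\log n/L}. \tag{3.3}
$$
The first two steps are deterministic consequences of (3.3).

**Step 1 (The initial estimator).** Define
$$
F_{ij}=A_{ij}\big\{\psi(\hat\theta_i-\hat\theta_j)-\psi(\theta^*_i-\theta^*_j)\big\}+\frac{2\lambda_0}{n}(\delta_i-\delta_j).
$$
This is a downhill flow for $\delta$, because $\psi(t+s)-\psi(t)\ge a\min\{s,1\}$ for $|t|\le\log\kappa$ and all $s\ge0$. Since $\delta\in\mathcal C$, the optimality condition for $\hat\theta$ gives
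$$
F\mathbf 1=\nabla\mathcal L(\hat\theta)-g+2\lambda_0\delta=-g-2\lambda_0\theta^* .
$$
Thus $\|F\mathbf 1\|_\infty\lesssim\sqrt{np\log n/L}=o(np)$. We apply Lemma 3.2 to $\delta$, and Corollary 3.3 to $H^*z=-g$, to get
$$
\|\delta\|_\infty\lesssim\eta,\qquad\|z\|_\infty\lesssim\eta. \tag{3.4}
$$

**Step 2 (The remainder).** Let $r=\hat\theta^d-\theta^*-z\in\mathcal C$. By (2.2) and $g+H^*z=0$,
$$
\hat Hr=\big\{\nabla\mathcal L(\theta^*)-\nabla\mathcal L(\hat\theta)+\hat H\delta\big\}+(H^*-\hat H)z .
$$
By (2.1), the $i$-th entry of the right side is a sum over the neighbors $j$ of $i$. Taylor's formula with $|\psi''|\le1$ bounds the absolute value of the $j$-th term by
$$
\tfrac12(\delta_i-\delta_j)^2+|\delta_i-\delta_j|\,|z_i-z_j|\lesssim\eta^2 .
$$
So $\|\hat Hr\|_\infty\lesssim np\,\eta^2$ by (G1). For large $n$ we have $\|\delta\|_\infty\le1/2$, and Corollary 3.3 at $\hat\theta$ yields $\|r\|_\infty\lesssim\eta^2\log n$. This is (3.1).

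**Step 3 (The linear term).** Let $v=\Theta^*_{11}u$ and $\sigma^2=u^\top\Theta^*_{11}u=v^\top H^*v$. The vector $\bar u=H^*v$ is the projection of $u$ onto $\mathcal C$, so $\|\bar u\|_\infty\le1$ and $\|\bar u\|_2^2\ge1/2$. By (G1), the absolute row sums of $H^*$, and hence its eigenvalues, are at most $np$. Together with Corollary 3.3, this gives
$$
\sigma^2\ge\frac1{2np},\qquad\|v\|_\infty\lesssim\frac{\log n}{np}. \tag{3.5}
$$
By (2.1),
$$
\frac{\sqrt L\,u^\top z}{\sigma}=\sum_{\ell=1}^L\sum_{k>m}A_{km}\,\frac{v_k-v_m}{\sigma\sqrt L}\,\big\{y^{(\ell)}_{m,k}-\psi(\theta^*_k-\theta^*_m)\big\}. \tag{3.6}
$$
The summands are independent and centered, with total variance $v^\top H^*v/\sigma^2=1$. By (3.5), they are bounded in absolute value by some $b\lesssim\log n/\sqrt{npL}$. For such a sum, the Berry-Esseen theorem (Petrov 1995, Theorem 5.4) bounds the Kolmogorov distance to $N(0,1)$ by an absolute constant times $b$.

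Finally, (3.1) and (3.5) give $\sqrt L\,|u^\top r|/\sigma\lesssim\log^4n/\sqrt{npL}$ outside an event of probability $2n^{-8}$. Since $\hat\theta^d-\theta^*=z+r$ and $\Phi$ is Lipschitz, (3.2) follows. ∎

**Remark 3.5.** The variance may be estimated. Since $|(\log\psi')'|\le1$, we have $e^{-2\|\delta\|_\infty}H^*\preceq\hat H\preceq e^{2\|\delta\|_\infty}H^*$. Hence $u^\top\hat\Theta_{11}u/u^\top\Theta^*_{11}u\to1$ in probability, as Example 1.1 requires.

**Remark 3.6.** Steps 2 and 3 apply to any initial estimator in $\mathcal C$ that satisfies (3.4). The unpenalized MLE is one such estimator. Indeed, (3.4) is uniform in $\lambda_0$, and any limit point of $\hat\theta$ as $\lambda_0\downarrow0$ has zero gradient. It is therefore the MLE, which is unique in $\mathcal C$ by strict convexity. Debiasing leaves it unchanged, so Theorem 3.4 also holds for the MLE.

## 4. Multiple Testing

This section is not needed for the main theorem. It shows that the same tools justify the simultaneous procedure of Liu et al. (2023).

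### 4.1 Gaussian Multiplier Bootstrap

Fix a nonempty set $E$ of ordered pairs of distinct items, and let $M(x)=\sqrt{np}\,\max_{(i,j)\in E}(x_i-x_j)$. Let $g^{(\ell)}(\theta)$ be the gradient in (2.1) with $y^{(\ell)}$ in place of $y$, and put $\hat z^{(\ell)}=-\hat\Theta_{11}g^{(\ell)}(\hat\theta)$. The maximal statistic and its bootstrap version are
$$
T=M\big(\sqrt L(\hat\theta^d-\theta^*)\big),\qquad W=M\Big(\frac1{\sqrt L}\sum_{\ell=1}^L\xi_\ell\,\hat z^{(\ell)}\Big),
$$
where the $\xi_\ell$ are i.i.d. standard normal and independent of the data. Let $c_W(\alpha,E)=\inf\{t:\mathbb P(W>t\mid\text{data})\le\alpha\}$.

**Theorem 4.1.** *If $p\ge200\log n/n$ and $\log^9n/L=o(1)$, then*
$$
\sup_{\alpha\in(0,1)}\big|\mathbb P\big(T>c_W(\alpha,E)\big)-\alpha\big|\to0 .
$$

*Proof.* See Appendix B.1. ∎

The corresponding theorem of Liu et al. (2023) requires, among other conditions, $L\gg n^2\log^3n$.

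### 4.2 Familywise Error Control

Take $E$ to be the set of all ordered pairs of distinct items, and fix $\alpha\in(0,1)$. Define the box
$$
\tilde\Theta=\big\{\theta:\|\theta-\hat\theta^d\|_\infty\le c_W(\alpha,E)/\sqrt{npL}\big\}.
$$
The procedure declares that item $i$ has a given ranking property if it has that property under every $\theta\in\tilde\Theta$.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, the probability of at least one false declaration is at most $\alpha+o(1)$. In Example 1.2, suppose also that the $K$-th and $(K+1)$-th largest scores differ by at least $C\sqrt{\log n/(npL)}$ for a large constant $C$. Then exactly the top $K$ items are selected with probability tending to one.*

*Proof.* See Appendix B.2. ∎

## 5. Conclusion

The asymptotic normality of the Lagrangian debiased estimator follows from two edge counts, one cut inequality and Taylor's formula, under a much weaker condition than the original one. We have not revisited the other results of Liu et al. (2023), namely their abstract theorem for general constraints, their single-item tests of general properties, their false discovery rate bound and their lower bound.

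We do not claim that our logarithmic exponents are optimal, since each use of Lemma 3.2 costs a factor $\log n$. It would be interesting to find an equally short argument that reaches the sparsity level of Gao et al. (2023).

## Appendix A. Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 3.1

A binomial variable $X$ with mean $\mu$ satisfies the Chernoff bounds $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$. Each degree is dominated by a binomial variable with mean $np$, so (G1) fails with probability at most $ne^{-np/3}$.

The number of edges between two sets as in (G2) is binomial with mean $k(n-2k+1)p\ge knp/3$. It is below $knp/6$ with probability at most $e^{-knp/24}\le n^{-8k}$. The pair of sets is determined by the first set and the $k-1$ items in neither set, so there are at most $n^{2k}$ pairs. Hence (G2) fails with probability at most $\sum_{k\ge1}n^{-6k}\le2n^{-6}$. ∎

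### A.2 Proof of Lemma 3.2

Relabel the items so that $x_1\ge\dots\ge x_n$, and let $1\le k\le n/3$. When we sum the net flows out of the first $k$ items, the flows among them cancel and every remaining term is nonnegative. By (G2), at least $knp/6$ edges join $\{1,\dots,k\}$ to $\{2k,\dots,n\}$. Therefore
$$
k\|F\mathbf 1\|_\infty\ \ge\ \sum_{i\le k}[F\mathbf 1]_i\ =\ \sum_{i\le k<j}F_{ij}\ \ge\ \frac{a\,knp}{6}\,\min\{x_k-x_{2k},\,1\}. \tag{A.1}
$$
Since $\beta<1$, it follows that $x_k-x_{2k}\le\beta$.

Let $m=\lfloor n/2\rfloor+1$. For $2\le j\le m$, the index $k=\lceil j/2\rceil$ satisfies $k\le n/4+1\le n/3$ and $j\le2k$, so $x_k-x_j\le\beta$. The map $j\mapsto\lceil j/2\rceil$ takes $m$ to $1$ in $\lceil\log_2m\rceil\le\log_2n$ steps. Hence $x_1-x_m\le\beta\log_2n$.

The matrix $-F$ is a downhill flow for $-x$, so likewise $x_m-x_n\le x_{n+1-m}-x_n\le\beta\log_2n$. The entries of $x$ sum to zero, and so
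$$
\|x\|_\infty\le x_1-x_n\le2\beta\log_2n\le3\beta\log n .\qquad∎
$$

## Appendix B. Proofs in Section 4

Like Liu et al. (2023), we rely here on the Gaussian approximation of maxima. The following is a special case of Proposition 2.1, Corollary 4.2 and Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017).

**Lemma B.1.** *Let $X_1,\dots,X_L$ be i.i.d. centered vectors in $\mathbb R^q$, $q\ge3$, with average $\bar X$. Suppose that $\mathbb EX_{1k}^2\ge c$ and $\mathbb E\exp(|X_{1k}|/B)\le2$ for all $k$, with constants $c,B>0$, and that $\log^7(qL)/L\to0$. Let $Z$ be the largest coordinate of a centered Gaussian vector with the covariance of $X_1$. Then:*

*(i) The Kolmogorov distance between $T_0=\max_k\sqrt L\,\bar X_k$ and $Z$ tends to zero.*

*(ii) Given $X_1,\dots,X_L$, the Kolmogorov distance between $W_0=\max_kL^{-1/2}\sum_\ell\xi_\ell(X_{\ell k}-\bar X_k)$ and $Z$ tends to zero in probability.*

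*(iii) $\mathbb P(t<Z\le t+h)\le Ch\sqrt{\log q}$ for all $t$ and $h>0$, where $C$ depends only on $c$.*

### B.1 Proof of Theorem 4.1

We condition on an arbitrary sequence of graphs satisfying (G1) and (G2), and keep the notation of the proof of Theorem 3.4.

**Step 1 (The linear statistics).** We first show that $\sigma^2\lesssim1/(np)$. Repeat (A.1) for $x=v$ and the linear flow of Corollary 3.3 at $\theta^*$, for which the truncation at $1$ is unnecessary. The partial sums of $F\mathbf 1=\bar u$ are at most $\|\bar u\|_1\le2$, so the sorted entries satisfy $v_k-v_{2k}\le12/(a\,knp)$. The indices $k$ visited in Appendix A.2 shrink by a factor of at least $3/2$ at each step, so their reciprocals sum to at most $3$. Thus $\|v\|_\infty\lesssim1/(np)$. Since $\sigma^2=u^\top v$, this and (3.5) give $1/2\le np\,\sigma^2\lesssim1$.

Let $z^{(\ell)}=-\Theta^*_{11}g^{(\ell)}(\theta^*)$. These vectors are i.i.d. and centered, with average $z$. Let $X_\ell$ have coordinates $\sqrt{np}\,(z^{(\ell)}_i-z^{(\ell)}_j)$ for $(i,j)\in E$, repeated if necessary so that $q=n^2$.

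As in (3.6), each coordinate is a weighted sum of independent centered Bernoulli variables. Its variance is $np\,\sigma^2\ge1/2$, and its squared weights sum to at most $np\,\sigma^2/a\lesssim1$. By Hoeffding's inequality it is sub-Gaussian with a bounded constant. So Lemma B.1 applies, with
$$
T_0=M(\sqrt L\,z),\qquad W_0=M\Big(L^{-1/2}\sum_\ell\xi_\ell(z^{(\ell)}-z)\Big).
$$

**Step 2 (The approximation errors).** Assume (3.3), and let $h=C\log^4n/\sqrt L$ for a large constant $C$. By (3.1), $|T-T_0|\le h$.

Since $\|g^{(\ell)}(\theta^*)\|_\infty\le2np$, Corollary 3.3 gives $\|z^{(\ell)}\|_\infty\lesssim\log n$. By (2.1), (G1) and (3.4), every entry of
$$
\hat H(\hat z^{(\ell)}-z^{(\ell)})=g^{(\ell)}(\theta^*)-g^{(\ell)}(\hat\theta)+(H^*-\hat H)z^{(\ell)}
$$
is $O(np\,\eta\log n)$. Corollary 3.3 and (3.4) then give $\|\hat z^{(\ell)}-z^{(\ell)}+z\|_\infty\lesssim\eta\log^2n$ for all $\ell$. Now
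$$
|W-W_0|\le2\sqrt{np}\,\Big\|L^{-1/2}\sum_\ell\xi_\ell(\hat z^{(\ell)}-z^{(\ell)}+z)\Big\|_\infty .
$$
Given the data, the right side is the largest absolute value of $n$ centered Gaussian variables with standard deviations $O(\log^{7/2}n/\sqrt L)$. It is therefore at most $h$ with conditional probability at least $1-1/n$.

**Step 3 (The quantiles).** Let $G(t)=\mathbb P(Z>t)$, which is continuous. We have $h\sqrt{\log n}\to0$. By Step 2 and Lemma B.1, there is a deterministic $\rho\to0$ such that $\sup_t|\mathbb P(T>t)-G(t)|\le\rho$ and, with probability at least $1-\rho$,
$$
\sup_t|\mathbb P(W>t\mid\text{data})-G(t)|\le\rho .
$$
On the latter event, $|G(c_W(\alpha,E))-\alpha|\le\rho$ for all $\alpha$, and hence
$$
G(T)<\alpha-\rho\ \Longrightarrow\ T>c_W(\alpha,E)\ \Longrightarrow\ G(T)\le\alpha+\rho .
$$
The law of $G(T)$ is within Kolmogorov distance $\rho$ of the uniform law on $[0,1]$. Therefore $|\mathbb P(T>c_W(\alpha,E))-\alpha|\le3\rho$ for all $\alpha$. Lemma 3.1 removes the conditioning on the graph. ∎

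### B.2 Proof of Corollary 4.2

Since $\hat\theta^d-\theta^*\in\mathcal C$, we have $\sqrt{npL}\,\|\hat\theta^d-\theta^*\|_\infty\le T$. By Theorem 4.1, $\theta^*\in\tilde\Theta$ with probability at least $1-\alpha-o(1)$. On this event no false declaration is made.

The variable $Z$ in Appendix B.1 is a maximum of $n^2$ centered Gaussian variables with bounded variances, so $G(C_1\sqrt{\log n})\to0$ for some constant $C_1$. By Step 3 there, both $T$ and $c_W(\alpha,E)$ are at most $C_1\sqrt{\log n}$ with probability tending to one. Every point of the box is then within $2C_1\sqrt{\log n/(npL)}$ of $\theta^*$ in each coordinate. If $C>4C_1$, all these points have the same top $K$ items as $\theta^*$. ∎
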